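# Rounds versus Bits for Convex Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Two processors each know a convex function on $[0,1]^n$ and must minimize the sum within $\varepsilon$. We ask how the number of bits they need depends on the number $r$ of rounds, when $n$ is fixed and message lengths are set in advance. For Lipschitz convex functions, the best deterministic accuracy with messages of lengths $b_1,\dots,b_r$ is $(b_1\cdots b_r)^{-2/n}$, up to a constant factor per round. The complexity is therefore $\Theta(r\varepsilon^{-n/(2r)})$, uniformly in $r$. The same holds for strongly convex functions with any fixed bound $M>1$ on the condition number. For both classes, randomization saves at most a constant factor when $r$ is fixed, and even randomized protocols need $\Omega(\log(1/\varepsilon))$ rounds to get by with $O(\log(1/\varepsilon))$ bits. For convex functions with $s\ge2$ bounded derivatives and $r\le\log(1/\varepsilon)$, the complexity is $\varepsilon^{-n/(sr)}$ within a factor of $O(\log^2(1/\varepsilon))$.

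## I. Introduction

Let $\mathcal F$ be a class of convex functions on $[0,1]^n$. Processors $P_1$ and $P_2$ hold $f_1,f_2\in\mathcal F$, respectively. Processor $P_1$ must produce an *$\varepsilon$-minimizer*, a point at which $f=f_1+f_2$ exceeds its minimum $f^*$ by at most $\varepsilon$.

Tsitsiklis and Luo (1987) introduced this problem and gave two protocols whose cost, $O(\log(1/\varepsilon))$ bits for fixed $n$, is optimal. One is for $n=1$ and bisects both the location of the minimizer and the slope of $f_1$ there. The other is for strongly convex functions. In both, the processors wait for each other about $\log(1/\varepsilon)$ times. We ask whether so much interaction is necessary, and what it costs to have less.

An *$r$-stage protocol* is specified by

(a) positive integers $b_1,\dots,b_r$;

(b) for each processor and each $k$, a rule which computes a string of $b_k$ bits from that processor's function and the messages of the earlier stages;

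(c) a rule by which $P_1$ computes a point of $[0,1]^n$ from $f_1$ and all the messages.

The two strings of a stage are exchanged simultaneously, so the cost is $2(b_1+\dots+b_r)$. Local computation is unrestricted. The model of Tsitsiklis and Luo is the case where every $b_k$ equals one.

Let $\mathcal E(\mathcal F;b_1,\dots,b_r)$ be the infimum of those $\varepsilon$ for which some protocol with the given lengths always finds an $\varepsilon$-minimizer. Let $C_r(\mathcal F;\varepsilon)$ be the least cost of an $r$-stage protocol which always finds one. Define $C_r^{\rm ran}(\mathcal F;\varepsilon)$ in the same way for protocols which use shared random bits and succeed on each input with probability at least $2/3$.

We study three classes, of which the first two are those of Tsitsiklis and Luo.

- $\mathcal F_L$ consists of the convex functions which are bounded by $\frac14$ and have Lipschitz constant $\frac14$ in the maximum norm.
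- $\mathcal F_{{\rm SC},M,L}$ consists of the continuously differentiable functions satisfying $\|f'(x)\|\le MLn^{1/2}$ and
$$L\|x-y\|^2\le\langle f'(x)-f'(y),x-y\rangle\le ML\|x-y\|^2 .$$
We always assume $M>1$, since for $M=1$ the class contains only quadratics.
- $\mathcal F^s$, for an integer $s\ge2$, consists of the convex functions whose partial derivatives of orders $0,\dots,s$ are continuous and bounded by one.

Three remarks on these definitions follow.

(i) The dimension is fixed. The letters $a,A$ denote positive constants which may change from line to line. Like the constants in $O,\Omega,\Theta$, they depend only on $n$ and the class, and never on $r$ or $\varepsilon$. We take $0<\varepsilon\le\frac12$ and write $\Lambda=\log(1/\varepsilon)$, with logarithms to base two.

(ii) Counting $r$ alternating messages, the last of which goes to $P_1$, changes the cost by at most a factor of two. In one direction, the silent processor sends zeros. In the other, the $k$th alternating message carries its sender's strings for stages $k-1$ and $k$.

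(iii) For fixed $r$, allowing the lengths to depend on the input affects only the constants, because messages can be padded. For growing $r$, our statements concern lengths set in advance.

### Related Research

Much of the later work on this problem concerns the dependence on the dimension or on the number of processors. Vempala *et al.* (2020) and Ghadiri *et al.* (2024) give cutting plane protocols which use roughly $n^2\log(1/\varepsilon)$ bits, in a number of stages which grows with $\log(1/\varepsilon)$. Alistarh and Korhonen (2021) prove lower bounds for many processors. Arjevani and Shamir (2015) bound the number of rounds in high dimension for a restricted family of algorithms, and also treat unrestricted algorithms with one round.

The closest results concern exact problems with $N$ points or constraints. Kane *et al.* (2019) show that deciding in $r$ rounds whether two planar convex hulls meet takes about $N^{1/r}$ bits or more. Assadi *et al.* (2019) prove a bound of the same type for planar linear programs. They also solve linear programs with $n$ variables in $O(nr)$ rounds, with about $N^{1/r}$ communication. One can apply their protocol after approximating each $f_i$ by the maximum of $O(\varepsilon^{-n/2})$ affine functions (Dudley, 1974). This gives $\varepsilon^{-O(n^2/r)}$ bits in $r$ stages, apart from logarithms, once $r$ exceeds a multiple of $n$. These results do not determine the exponent of $\varepsilon$, and we know of no earlier work which does.

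Like these authors, we obtain lower bounds by nesting instances. The underlying method is the analysis of pointer chasing by Nisan and Wigderson (1993), sharpened by Yehudayoff (2020) and Mao *et al.* (2024). Trees in which a pointer is the sum of two private labels appear in Rao and Sinha (2018).

Our first protocol rests on the theorem of Bronshtein (1976), by which a Lipschitz convex function can be described within $\varepsilon$ by $O(\varepsilon^{-n/2})$ bits. It also uses the affine normalization of level sets familiar from the Monge–Ampère equation (Caffarelli, 1990). Our second protocol combines minimization from function values (Nemirovsky and Yudin, 1983; Protasov, 1996) with the use of nets, as in Clarkson (1995) and Assadi *et al.* (2019).

### Outline

Section II contains the lower bounds. Section III gives a matching protocol for $\mathcal F=\mathcal F_L$ and $\mathcal F=\mathcal F_{{\rm SC},M,L}$. For these classes we obtain, for all $r$ and all lengths,

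$$a^r(b_1\cdots b_r)^{-2/n}\le\mathcal E(\mathcal F;b_1,\dots,b_r)\le A^r(b_1\cdots b_r)^{-2/n},\tag{1.1}$$

$$C_r(\mathcal F;\varepsilon)=\Theta\big(r\,\varepsilon^{-n/(2r)}\big).\tag{1.2}$$

Thus each stage costs the $r$th root of the length of a description of one function, and strong convexity does not help. We also determine, within a constant factor, the number of stages needed for a given budget of bits, with or without randomization. In Section IV we show that the root law holds for $\mathcal F^s$, with exponent $n/(sr)$, within a factor of $O(\Lambda^2)$ when $r\le\Lambda$. Section V lists the remaining gaps.

## II. Lower Bounds on $C_r(\mathcal F;\varepsilon)$

We first bound the speed at which two processors can descend a tree, and then encode the tree in a pair of convex functions. In order to treat all three classes together, we put $s=2$ for $\mathcal F_L$ and $\mathcal F_{{\rm SC},M,L}$.

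Fix integers $m_1,\dots,m_h\ge30$. Consider the tree of depth $h$ in which the children of a node at depth $j-1$ are indexed by $\{0,\dots,2m_j-2\}^n$. At each such node $v$, processor $P_i$ holds a label
$$\ell_i(v)\in\{0,\dots,m_j-1\}^n .$$
The *path* starts at the root and goes from each node $v$ to its child with index $\ell_1(v)+\ell_2(v)$. Processor $P_1$ must name the leaf on the path. All labels are independent and uniformly distributed.

**Lemma 2.1.** *Consider a deterministic protocol for this problem with lengths $b_1,\dots,b_r$, where $r<h$, and let $B=b_1+\dots+b_r$.*

(i) *If $m_k^n\ge360\,b_k$ for all $k\le r$, the protocol errs with positive probability.*

(ii) *If $m_j^n\ge360\,B/(h-r)$ for all $j\le h-1$, it errs with probability at least $3/8$.*

*Proof.* The *deficiency* of a distribution $\mu$ on a finite set $\mathcal X$ is $D(\mu)=\ln|\mathcal X|-H(\mu)$, where $H$ is entropy in natural units. Let $\rho$ be the density of $\mu$ with respect to the uniform distribution. Then $D(\mu)$ is the uniform average of $\rho\ln\rho-\rho+1$, and this quantity is at least $\rho(\ln\rho-1)_+$. Hence

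$$\sum_{j\ge1}\mu(\rho>e^{j+1})\le E_\mu(\ln\rho-1)_+\le D(\mu).\tag{2.1}$$

We introduce an observer who sees all messages and is also shown both labels at some initial nodes of the path. The first node of the path not yet shown is the *current node*. The inputs consistent with the observer's knowledge always form a product set, so the inputs of the two processors are conditionally independent.

Let $X_i$ be the labels of $P_i$ in the subtree rooted at the current node. The *current deficiency* is the sum of the deficiencies of the conditional distributions of $X_1$ and $X_2$. It is zero initially, and it is zero at a leaf.

After stage $k$ we show the observer one more node, and we go on showing nodes until the current deficiency is at most $\frac14$. This rule depends only on the observer's knowledge, so it preserves the product structure. Let $\tau_k$ be the number of nodes shown. If a leaf was reached earlier, we show nothing and set $\tau_k=1$.

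*One stage.* Condition on the observer's knowledge just before stage $k$. Suppose that the current node is not a leaf and that each label at it has $N$ possible values. Let $d\le\frac14$ be the current deficiency. Let $\rho_i$ be the density of the distribution of $X_i$, evaluated at $X_i$, and let $\rho=\max(\rho_1,\rho_2)$. Let $Y_i$ be the next message of $P_i$. Finally, let $d_j$ be the current deficiency which would result from showing both messages and exactly $j$ more nodes. We claim that

$$E[d_j;\ \rho\le e^{j+1}]\le\frac{e^{j+1}(d+2b_k\ln2)}{30^{j-1}N}\le\frac{15\,b_k}{10^{j-1}N}.\tag{2.2}$$

For a node $u$ lying $j$ levels below the current node, let $X_1^u$ be the labels of $P_1$ in the subtree rooted at $u$. Let $\Delta(u)$ be the deficiency of $X_1^u$, given the values of $Y_1$ and of the labels of $P_1$ at the ancestors of $u$. By conditional independence, the contribution of $P_1$ to $d_j$ is $\Delta(u_j)$, where $u_j$ is the node of the path at that level.

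Split $X_1$ into the labels $X'$ in the top $j$ levels and the remaining labels $X''$, with ranges $\mathcal X'$ and $\mathcal X''$. Conditioning reduces entropy and entropy is subadditive, so

$$\begin{aligned}\sum_uE\,\Delta(u)&\le\ln|\mathcal X''|-H(X''\mid X',Y_1)\\&\le\ln|\mathcal X'\times\mathcal X''|-H(X_1\mid Y_1)\le D(X_1)+b_k\ln2 .\end{aligned}$$

If $X_2$ were uniform then, for any fixed $(X_1,Y_1)$, each $u$ would lie on the path with probability at most $1/(30^{j-1}N)$. The probability that $u_j=u$ and $\rho_2\le e^{j+1}$ is therefore at most $e^{j+1}/(30^{j-1}N)$. We multiply by $\Delta(u)$, sum over $u$, take expectations, and add the corresponding bound for $P_2$. This gives the first inequality in (2.2). The second follows from $d+2b_k\ln 2\le2b_k$.

Now $\tau_k>j$ implies $d_j>\frac14$. By (2.1), (2.2) and Markov's inequality,

$$E[\tau_k-1]=\sum_{j\ge1}\Pr(\tau_k>j)\le d+70\,b_k/N.\tag{2.3}$$

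The new deficiency $d_{\tau_k}$ is at most $\min(\frac14,d_1)$. Distinguishing the cases $\rho>e^2$ and $\rho\le e^2$, we obtain

$$E[d_{\tau_k}]\le d/4+15\,b_k/N.\tag{2.4}$$

*The end of the protocol.* Suppose that, after the nodes following stage $r$ have been shown, the current node $v$ is not a leaf. A correct answer would tell $P_1$ the value of $\ell_2(v)$. Given the observer's knowledge, this label is independent of the input of $P_1$. By (2.1), each of its values has probability at most $\frac14+e^2/30<\frac12$. Thus the conditional probability of error is at least $\frac12$.

Under the hypothesis of (i), inequality (2.3) shows that $\tau_k=1$ with conditional probability at least $\frac12$ whenever $\tau_1=\dots=\tau_{k-1}=1$. The final node therefore has depth $r<h$ with positive probability, which proves (i).

For (ii), let $N=\min_{j<h}m_j^n$. Then (2.3) and (2.4) hold at every stage, since their left-hand sides vanish when the current depth is $h-1$ or $h$. By (2.4), the expected deficiencies at the ends of the stages add up to at most $20B/N$. Then (2.3) gives
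$$E\sum_{k=1}^r(\tau_k-1)\le90B/N\le(h-r)/4 .$$
A leaf is reached only if $\sum_k(\tau_k-1)\ge h-r$, which has probability at most $\frac14$. The probability of error is therefore at least $\frac34\cdot\frac12$. ∎

**Lemma 2.2.** *Let $\mathcal F$ be any of the three classes. There are constants $a,\kappa>0$ with the following property. For every tree as above, each $P_i$ can turn its labels into a function $f_i\in\mathcal F$ so that any $\varepsilon$-minimizer of $f_1+f_2$ identifies the leaf on the path, provided that*

$$\varepsilon<a\left(\frac{\kappa^h}{m_1\cdots m_h}\right)^{s}.\tag{2.5}$$

*Proof.* Let $\kappa<\frac18$, $w_0=\frac12$ and $w_j=\kappa w_{j-1}/m_j$. To a node $v$ at depth $j$ we assign a center $p_v$ and the open cube $Q_v=p_v+(-w_j,w_j)^n$. The root has center $p=(\frac12,\dots,\frac12)$. If $v$ has depth $j-1$, its child with index $c$ has center $p_v+2w_jc$. The cubes of the children are disjoint. Since $4m_jw_j<w_{j-1}/2$, they lie in the *core* of $Q_v$, the concentric open cube with half the side.

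Fix an infinitely differentiable function $\psi$ which has compact support in $(-1,1)^n$ and equals one on $[-\frac12,\frac12]^n$. For $v$ at depth $j-1$, put

$$\phi_{i,v}(x)=4w_j\,\langle\ell_i(v),x-p_v\rangle\;\psi\!\left(\frac{x-p_v}{w_{j-1}}\right),$$

and let
$$u_i(x)=\tfrac12\|x-p\|^2-\sum_v\phi_{i,v}(x).$$

Because $m_jw_j=\kappa w_{j-1}$, the derivatives of $\phi_{i,v}$ of order $q\le s$ are bounded by $A\kappa w_{j-1}^{2-q}$, with $A$ independent of $\kappa$. For $q=0,1$, at most one node of each depth contributes at a given point, and the bounds sum to at most $A\kappa$.

For $q\ge2$, at most one node *in the whole tree* contributes at a given point. Indeed, $\phi_{i,v}$ vanishes outside $Q_v$ and is affine on the core of $Q_v$, which contains the cubes of all descendants of $v$.

We can therefore fix $\kappa$, independently of the tree, so that $\|u_i'\|\le n^{1/2}$ and the Hessian of $u_i$ is within $\xi$ of the identity in operator norm. Here $\xi=\frac12$, except that for $\mathcal F_{{\rm SC},M,L}$ we take $\xi=\min\{\frac12,\frac{M-1}{M+1}\}$. The derivatives of $u_i$ of orders $0,\dots,s$ are bounded by $Aw_h^{2-s}$.

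Let $f_i=\sigma u_i$. We have $f_i\in\mathcal F$ if we take $\sigma=L(1+M)/2$ for $\mathcal F_{{\rm SC},M,L}$, a small constant $\sigma$ for $\mathcal F_L$, and a small constant times $w_h^{s-2}$ for $\mathcal F^s$.

Let $c_1,\dots,c_h$ be the indices along the path, and let $z$ be the center of its leaf. Near $z$ only the nodes of the path contribute, and their terms are affine. Thus, for $x$ near $z$,
$$(u_1+u_2)'(x)=2(x-p)-\sum_j4w_jc_j=2(x-z).$$
So $z$ minimizes $f$. The Hessian of $f$ is at least $\sigma$ times the identity, so $f(x)-f^*\ge\frac\sigma2\|x-z\|^2$. If $\varepsilon<\sigma w_h^2/2$, every $\varepsilon$-minimizer lies in the cube of the correct leaf. This condition has the form (2.5). ∎

**Proposition 2.3.** *Let $\mathcal F$ be $\mathcal F^s$, or let it be $\mathcal F_L$ or $\mathcal F_{{\rm SC},M,L}$ (with $M>1$) and put $s=2$.*

(i) *For all $r$ and all lengths,*
$$\mathcal E(\mathcal F;b_1,\dots,b_r)\ge a^r(b_1\cdots b_r)^{-s/n},\qquad C_r(\mathcal F;\varepsilon)\ge a\,r\,\varepsilon^{-n/(sr)}.$$

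(ii) *For $r\le\Lambda$,*
$$C_r^{\rm ran}(\mathcal F;\varepsilon)\ge a\,(1+r^2/\Lambda)\,\varepsilon^{-n/(sr)}.$$

*Proof.* (i) Take $h=r+1$, $m_k=\lceil360\,b_k^{1/n}\rceil$ for $k\le r$, and $m_h=30$. A protocol whose accuracy satisfied (2.5) would solve the tree problem without error, contrary to Lemma 2.1(i). This proves the first inequality. The second follows because $b_1+\dots+b_r\ge r(b_1\cdots b_r)^{1/r}$.

(ii) Consider a randomized protocol with accuracy $\varepsilon$ and cost $2B$. Let $t=\lfloor r^2/\Lambda\rfloor$ and $\beta=B/(t+1)$. Since $t\le r\le B$, we have $\beta\ge\frac12$. Take $h=r+t+1$, $m_j=\lceil360\,\beta^{1/n}\rceil$ for $j<h$, and $m_h=30$.

If (2.5) held, some value of the random bits would give a deterministic protocol for the tree problem with error probability at most $\frac13$. Lemma 2.1(ii) excludes this. Hence
$$\beta\ge a\,\varepsilon^{-n/(s(r+t))}.$$
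We have $1/r-1/(r+t)\le t/r^2\le1/\Lambda$, so replacing $r+t$ by $r$ in the exponent costs a factor of at most $2^{n/s}$. Finally, $t+1\ge\frac12(1+r^2/\Lambda)$. ∎

## III. An Optimal Protocol for Bounded Convex Functions

With one stage, it suffices for $P_2$ to describe $f_2$ within $\varepsilon/2$. With more stages, one would like to exchange coarse descriptions, restrict attention to the points which may still be optimal, and repeat. Without strong convexity, however, this set need not be small in any direction.

What does shrink is the nonlinearity of the two functions. On an ellipsoid where their sum is nearly constant, both are nearly affine, with opposite slopes. The processors can transfer this common slope from one function to the other and magnify what remains. This may be viewed as an $n$-dimensional counterpart of the simultaneous bisection of location and slope by Tsitsiklis and Luo.

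Let $U$ be the Euclidean unit ball of $\mathbb R^n$. We use two known facts.

(a) (Bronshtein, 1976.) Fix a ball in $\mathbb R^{n+1}$. For $0<\eta\le1$ there is a list of at most $2^{A\eta^{-n/2}}$ compact convex sets such that every nonempty compact convex subset of the ball is within Hausdorff distance $\eta$ of a set on the list.

(b) (John, 1948.) If $S\subset\mathbb R^n$ is compact and convex, with nonempty interior, there are a point $z$ and an invertible matrix $T$ with $z+TU\subset S\subset z+nTU$.

Put $R=2n$. We call a pair of lower semicontinuous convex functions $g_1,g_2:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ *normalized* if

(i) $g_i(0)=0$ and $g_i\le1$ on $U$, for $i=1,2$;

(ii) $g=g_1+g_2$ attains its minimum $g^*$ over $\mathbb R^n$ at some point $x^*\in RU$.

Convexity on the segment from $-x/\|x\|$ to $x$ shows that $g_i(x)\ge-\|x\|$. Consequently,

$$-2R\le g^*\le0,\qquad g_i(x^*)\le R.\tag{3.1}$$

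**Lemma 3.1.** *Suppose that the processors hold a normalized pair, and let $0<\eta\le1/(4n)$. After one stage with messages of at most $A\eta^{-n/2}$ bits, they can agree on vectors $z,y$ and an invertible matrix $T$ such that $g(z)$ is finite and the functions*

$$\tilde g_i(u)=\frac{g_i(z+Tu)-g_i(z)-(-1)^i\langle y,Tu\rangle}{120\,n^2\eta},\qquad i=1,2,\tag{3.2}$$

*again form a normalized pair.*

*Proof. The messages.* The set
$$K_i=\{(x,t):\|x\|\le R,\ g_i(x)\le t\le R+1\}$$
is compact and convex, and lies in a fixed ball. It contains the unit ball centered at $o=(0,2)$. Using (a), processor $P_i$ names a set within Hausdorff distance $\eta/2$ of $K_i$. Let $\hat K_i$ be that set, shrunk about $o$ by the factor $1/(1+\eta/2)$.

The support function of $K_i-o$ is at least one on unit vectors, so an additive error of $\eta/2$ in it is a relative error of at most $\eta/2$. It follows that
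$$o+(1-\eta)(K_i-o)\subset\hat K_i\subset K_i .$$
Let $\hat g_i(x)=\min\{t:(x,t)\in\hat K_i\}$, with the value $+\infty$ if there is no such $t$, and let $\hat g=\hat g_1+\hat g_2$. Both processors know these convex functions, and $\hat g_i\ge g_i$.

Let $x$ lie in the convex hull of $U$ and $x^*$. By (3.1) we have $(x,g_i(x))\in K_i$, so
$$\hat g_i((1-\eta)x)\le(1-\eta)g_i(x)+2\eta\le g_i(x)+2R\eta .$$
Adding the two inequalities gives

$$\hat g((1-\eta)x)\le g(x)+4R\eta.\tag{3.3}$$

In particular, $g^*\le\min\hat g\le g^*+4R\eta$.

*The new region.* Let
$$S=\{x:\hat g(x)\le\min\hat g+8R^2\eta\},\qquad\gamma=10R^2\eta .$$
The set $S$ is compact and convex, and

$$g^*\le g\le\hat g\le g^*+\gamma\quad\text{on }S.\tag{3.4}$$

By (3.3), $S$ contains $(1-\eta)x^*$. Next let $\lambda=2R\eta\le1$, and let $x=(1-\lambda)x^*+\lambda u$ with $u\in U$. Then
$$g(x)\le g^*+\lambda(2-g^*)\le g^*+6R^2\eta,$$
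and (3.3) shows that $(1-\eta)x\in S$. Thus $S$ contains a ball of radius $(1-\eta)\lambda\ge R\eta$.

The processors choose $z$ and $T$ for $S$ as in (b), by a common rule. The symmetric convex set $nTU$ contains a translate of $R\eta U$, and so it contains $R\eta U$ itself. Since $x^*$ is within $R\eta$ of $S$,
$$x^*\in z+nTU+nTU=z+RTU .$$
The linear terms in (3.2) cancel in the sum, so the new pair satisfies (ii), whatever $y$ may be.

*The common slope.* The point $z$ is interior to $S$, so the processors can choose a subgradient $y$ of $\hat g_2$ at $z$, again by a common rule. For $v\in TU$, let
$$\omega(v)=\hat g_2(z+v)-\hat g_2(z)-\langle y,v\rangle\ge0 .$$
The points $z\pm v$ lie in $S$. By the convexity of $\hat g_1$ and (3.4),
$$\omega(v)\le\omega(v)+\omega(-v)\le\hat g(z+v)+\hat g(z-v)-2\hat g(z)\le2\gamma .$$
For the first function we have
$$\hat g_1(z+v)-\hat g_1(z)+\langle y,v\rangle=\hat g(z+v)-\hat g(z)-\omega(v)\le\gamma .$$

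It remains to pass from $\hat g_i$ to $g_i$. We have $g_i(z+v)\le\hat g_i(z+v)$. We also have $g_i(z)\ge\hat g_i(z)-\gamma$, because the two errors at $z$ are nonnegative and, by (3.4), add up to at most $\gamma$. For $u\in U$, the numerator in (3.2) is therefore at most $3\gamma=120n^2\eta$. This proves (i). ∎

**Proposition 3.2.** *Let $\mathcal F$ be a class of continuous convex functions on $[0,1]^n$, each satisfying $\max f-\min f\le V$, where $V>0$. Then*
$$\mathcal E(\mathcal F;b_1,\dots,b_r)\le V A^r(b_1\cdots b_r)^{-2/n},$$
*where $A$ depends only on $n$. In particular,* (1.1) *and* (1.2) *hold for $\mathcal F_L$ and for $\mathcal F_{{\rm SC},M,L}$ with $M>1$.*

*Proof.* Let $p$ be the center of the cube. The functions
$$g_i(u)=\big(f_i(p+u/2)-f_i(p)\big)/V,$$
extended by $+\infty$ outside $[-1,1]^n$, form a normalized pair.

Put $\eta_k=Ab_k^{-2/n}$, with $A$ large enough that $b_k$ bits suffice in Lemma 3.1. If $\eta_k\le1/(4n)$, stage $k$ applies the lemma to the current pair. Otherwise the pair is left unchanged; note that $120n^2\eta_k\ge1$ in this case.

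After $r$ stages, the processors know a point $z_r\in[0,1]^n$ and an invertible matrix $T_r$. They hold a normalized pair whose sum is $(f(z_r+T_ru)-f(z_r))/\delta$, where
$$\delta\le V\prod_k(120n^2\eta_k).$$
By (3.1), $f(z_r)-f^*\le4n\delta$, which is the stated bound.

We may take $V=\frac12$ for $\mathcal F_L$ and $V=MLn$ for $\mathcal F_{{\rm SC},M,L}$. The choice $b_k=\lceil A\varepsilon^{-n/(2r)}\rceil$ then gives the upper bound in (1.2). The lower bounds in (1.1) and (1.2) are those of Proposition 2.3(i). ∎

We can now answer the question with which we began.

**Proposition 3.3.** *Let $\mathcal F$ be $\mathcal F_L$ or $\mathcal F_{{\rm SC},M,L}$ with $M>1$. There is a constant $\Gamma_0\ge2$ such that, for every $\Gamma\ge\Gamma_0$, the least number of stages in which an $\varepsilon$-minimizer can be found with at most $\Gamma\log(1/\varepsilon)$ bits is*
$$\Theta\!\left(1+\frac{\log(1/\varepsilon)}{\log\Gamma}\right).$$
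*The constants do not depend on $\Gamma$, and the statement holds with or without randomization.*

*Proof.* For $r=\lceil n\Lambda/\log\Gamma\rceil$, equation (1.2) gives a deterministic cost of at most $A\Lambda\Gamma^{1/2}$. This is at most $\Gamma\Lambda$ when $\Gamma$ is large.

Conversely, suppose that a randomized $r$-stage protocol keeps to the budget. If $r>\Lambda$ there is nothing to prove. Otherwise let $x=\Lambda/r$. Proposition 2.3(ii) gives $\Gamma\ge a\,x^{-2}2^{nx/2}$, and so $x=O(\log\Gamma)$. ∎

In particular, for fixed $n$, the two optimal protocols of Tsitsiklis and Luo already use the least possible number of stages for their cost, within a constant factor.

## IV. An Almost Optimal Protocol for Smooth Problems

A function in $\mathcal F^s$ can be described within $\varepsilon$ by $O(\varepsilon^{-n/s})$ bits (Kolmogorov and Tikhomirov, 1959). The protocol of Section III does not exploit this, because the rescaling (3.2) destroys the bounds on the higher derivatives. We use instead a protocol whose progress is measured by volume.

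Let $\theta=\varepsilon/4$, let $w=a\varepsilon^{1/s}\le\frac12$ for a small constant $a$, and let $G_0=[-w,1+w]^n$. For $z\in G_0$, define
$$W(z)=[0,1]^n\cap\big(z+[-w,w]^n\big),\qquad F(z)=\min_{x\in W(z)}f(x).$$
The function $F$ is convex and has minimum $f^*$. It attains this value on a whole cube of side $2w$, centered at a minimizer of $f$.

To *evaluate* $F$ at $z$, each processor sends the Taylor polynomial of degree $s-1$ of its function at the center of $W(z)$, with coefficients rounded to $O(\Lambda)$ bits. For $a$ small enough, the sum of the two polynomials is within $\theta$ of $f$ on $W(z)$. Let $\hat F(z)$ be its minimum over $W(z)$, attained at $x(z)$. Then

$$|\hat F(z)-F(z)|\le\theta,\qquad f(x(z))\le\hat F(z)+\theta.\tag{4.1}$$

We need the net theorem (Haussler and Welzl, 1987; see also Matoušek, 2002, Chap. 10) in the following case. For any convex body $G\subset\mathbb R^n$ and any $N\ge2$, there is a set $Z\subset G$ of at most $AN\log N$ points which meets every simplex in $G$ of volume at least $\operatorname{vol}(G)/N$.

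**Lemma 4.1.** *Let $G\subset G_0$ be a convex body, let $N$ exceed a suitable constant, and let $Z$ be as above. The values of $\hat F$ on $Z$ determine a convex body $G'\subset G$ with the following property. If $G$ contains a minimizer of $F$, then at least one of the following holds:*

(i) $\min_Z\hat F\le f^*+3\theta$;

(ii) *$G'$ contains every minimizer of $F$ which lies in $G$, and $\operatorname{vol}(G')\le A_0\operatorname{vol}(G)/N$, where $A_0$ depends only on $n$.*

*Proof.* Let $\nu=\operatorname{vol}(G)/N$. Call a simplex *large* if its vertices are in $Z$ and its volume is at least $\nu$.

We first show that every simplex $\Sigma\subset G$ of volume at least $4^n\nu$ contains a large simplex. Shrink $\Sigma$ by the factor $\frac14$ toward each of its vertices, and pick a point of $Z$ in each of the $n+1$ copies. The barycentric coordinates of these points form a matrix $\frac34I+\frac14P$, where $P$ is stochastic. Its eigenvalues have modulus at least $\frac12$. The points therefore span a volume of at least $2^{-n-1}4^n\nu\ge\nu$.

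By John's theorem, $G$ contains a simplex of volume at least $a\operatorname{vol}(G)$. So large simplices exist once $N$ exceeds a constant. Choose a large simplex $\Delta$ for which the maximum $t$ of $\hat F$ over the vertices is least. Let $G'$ consist of the points of $G$ whose barycentric coordinates with respect to $\Delta$ are at most $8^n$ in absolute value. This is a convex body containing $\Delta$.

Suppose that (i) fails, so that $t>f^*+3\theta$. Let $y\in G$ minimize $F$. Let $\Sigma$ be either $\Delta$ or a simplex obtained from $\Delta$ by replacing one vertex by $y$. By convexity, $F\le t+\theta$ on $\Sigma$. On the simplex $\Sigma'=(y+\Sigma)/2\subset G$ we then have
$$F\le(f^*+t+\theta)/2<t-\theta .$$
Thus $\hat F<t$ on $Z\cap\Sigma'$, and by the choice of $t$ the simplex $\Sigma'$ contains no large simplex. It follows that $\operatorname{vol}(\Sigma)=2^n\operatorname{vol}(\Sigma')<8^n\nu$.

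The barycentric coordinates of $y$ are, in absolute value, ratios of the form $\operatorname{vol}(\Sigma)/\operatorname{vol}(\Delta)$. Hence $y\in G'$. The case $\Sigma=\Delta$ gives $\operatorname{vol}(G')\le A\operatorname{vol}(\Delta)\le A_0\nu$. ∎

**Proposition 4.2.** *For every integer $s\ge2$ and all $r\le\log(1/\varepsilon)$,*
$$a\,\varepsilon^{-n/(sr)}\le C_r^{\rm ran}(\mathcal F^s;\varepsilon)\le C_r(\mathcal F^s;\varepsilon)\le A\,\varepsilon^{-n/(sr)}\log^2(1/\varepsilon).$$

*Proof.* The lower bound follows from Proposition 2.3(ii).

For the upper bound, take $N=Aw^{-n/r}$, with $A\ge2A_0$ large enough for Lemma 4.1 to apply. At stage $k$ the processors evaluate $F$ on a commonly chosen net for $G_{k-1}$, and obtain $G_k$ from the lemma. If alternative (i) never occurred, $G_r$ would contain all minimizers of $F$. We would then have
$$(2w)^n\le\operatorname{vol}(G_r)\le2^n(A_0/N)^r\le2^{-r}(2w)^n,$$
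which is impossible.

Let $z$ be the evaluated point with the least value of $\hat F$. We have shown that $\hat F(z)\le f^*+3\theta$, so $x(z)$ is an $\varepsilon$-minimizer by (4.1). The cost is $O(r\Lambda N\log N)$, and $r\log N=O(r+\Lambda)=O(\Lambda)$. ∎

## V. Possible Extensions and Open Questions

1. For $\mathcal F_L$ and $\mathcal F_{{\rm SC},M,L}$, the randomized lower bound matches (1.2) when $r$ is bounded and when $r$ is of order $\Lambda$. In between, the two differ by a factor of order $\min\{r,\Lambda/r\}$, which is at most $\Lambda^{1/2}$. We do not know whether randomization can gain an unbounded factor in this range. The same question arises for message lengths which depend on the input.

2. We do not know how much of the factor $\log^2(1/\varepsilon)$ in Proposition 4.2 is necessary. One logarithm comes from the nets and the other from the precision of the coefficients.

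3. We have not tried to control the dependence of the constants on $n$. In the costs of our protocols it is at least exponential, so the results concern high accuracy in low dimension.

4. In Lemma 3.1, the new region and slope are computed from the messages alone. This suggests a version for many processors which broadcast their messages. It would be interesting to determine how the trade-off depends on the number of processors.
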